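\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\blr}{\texttt{BLUR}}

\title{Priority Without Convergence:\\ The Universal Dynamics of Bi-Level Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bi-level unlearning gives the forget loss priority by projecting the retain gradient orthogonally to the forget gradient. This update is shared by \blr, Bloop and dynamic barrier gradient descent. Its known guarantees bound stationarity residuals and leave open whether it settles on a model, as bounded gradient descent on a weighted sum of analytic losses does by \L ojasiewicz's theorem. We show that it need not, and that its long-time behavior is essentially arbitrary. Fix the convex forget loss $w_1^4/4+w_2^2/2$. For every polynomial vector field and every ball, there is a polynomial retain loss such that each orbit of the field in the ball is followed by a run of \blr, for all time and with vanishing error. The forget loss decreases strictly and every limit point is a global bi-level solution, yet the model can cycle forever from an open set of initializations. This holds for every value of the priority parameter, in continuous time and with diminishing steps. After cubing the forget loss and adjusting the retain loss, it holds for every constant step. The result is sharp in the \L ojasiewicz exponent of the forget loss. At exponent $1/2$ we prove that bounded trajectories of the flow converge, and our forget loss has the next possible exponent, $3/4$.
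\end{abstract}

\section{Introduction}
An unlearning method has to reduce a forget loss $f$ while keeping a retain loss $r$ small. Reisizadeh et al.~\cite{blur} argued that the two goals should be ranked, and posed unlearning as the minimization of $r$ over the minimizers of $f$. Their algorithm \blr\ replaces the fixed weight in $f+\lambda r$ by a weight computed from the current gradients. The same direction appears in Bloop~\cite{bloop} and, with a clipped multiplier, in dynamic barrier gradient descent (DBGD)~\cite{gong,cao}.

\subsection{Challenges}
\noindent{\bf Does the Algorithm Select a Model?} The purpose of the hierarchy is to choose among the many minimizers of $f$. The analyses in~\cite{blur,bloop,gong,cao} show that certain residuals are small on average or at some iterate, which does not imply that a choice is ever made. For a fixed weight the matter is classical. If the losses are real analytic, every bounded gradient trajectory of $f+\lambda r$ converges to a point~\cite{loj}, and so does bounded gradient descent with small steps~\cite{ama}. Analyticity is a natural hypothesis here, since softmax attention, GELU and SiLU are analytic.

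\medskip
\noindent{\bf Can Priority Replace a Potential?} The proof of \L ojasiewicz's theorem needs a function whose decrease controls the motion. Along \blr, the forget loss decreases but does not control motion within its level sets. The retain loss controls that motion but can increase. One might hope that a combination of the two restores the argument. We show that no such argument exists.

\subsection{Our Contributions}
\noindent{\bf (1).} We prove that \blr\ is dynamically universal (Theorem~\ref{thm:main}). With one fixed convex quartic as forget loss and a polynomial retain loss, it follows any prescribed bounded orbit of any polynomial differential equation. The error tends to zero, so the limit set of the run is exactly that of the orbit.

\smallskip
\noindent{\bf (2).} The behavior does not come from a poor choice of constants. A single pair of losses serves for every priority parameter $\gamma>0$, and a second pair serves for every $\gamma$ and every constant step (Corollary~\ref{cor:const}). The same runs are runs of full-batch Bloop and of DBGD.

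\smallskip
\noindent{\bf (3).} We locate the threshold. If $f$ satisfies the Polyak--\L ojasiewicz (PL) inequality, bounded trajectories of the flow converge to a critical point of $r$ on the minimizers of $f$ (Theorem~\ref{thm:pl}). No analytic function has a \L ojasiewicz exponent at a minimizer strictly between the PL exponent and that of our quartic.

\subsection{Other Related Works}
\noindent\textbf{Nonconvex Simple Bi-Level Optimization.}
Gong et al.~\cite{gong} bound residuals of the dynamic barrier flow. Cao et al.~\cite{cao} give discrete-time rates for both levels, and Ahmadi et al.~\cite{ahmadi} treat stochastic gradients. Hsieh et al.~\cite{bloop} relate small updates to bi-level stationarity under an error bound. The closest point-convergence theorem we know is that of Allibhoy and Cort\'es~\cite{ac} for the safe gradient flow of an analytic program. It uses a barrier based on constraint values and assumes a constraint qualification, which fails for the constraint $f\le\min f$.

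\medskip
\noindent\textbf{Non-Convergence and Universality.}
Familiar examples of non-convergent descent are smooth but not analytic~\cite{ama,bp}. The same is true of the recent example for follow-the-regularized-leader, where analyticity restores convergence~\cite{ftrl}. Universality is known for conservative dynamics in a potential well~\cite{tao} and, in an approximate form, for learning in games~\cite{afp}. Our construction borrows the idea of a ratchet~\cite{reimann} and that of locomotion by holonomy~\cite{sw}. Its encoding of a one-form is the one behind universal connections~\cite{nr}. The passage from exponentially small errors to a true orbit is an asymptotic phase argument, as in~\cite{bh}.

\section{Bi-Level Unlearning as a Dynamical System}
\subsection{Preliminaries}
For smooth $f,r:\R^d\to\R$, the problem of~\cite{blur} is
\begin{equation}\label{eq:bi}
\min_{\theta\in\Theta} r(\theta),\qquad \Theta=\arg\min f .
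\end{equation}
Given $\gamma>0$, the \blr\ direction at a point with $\nabla f\ne0$ is
\begin{equation}\label{eq:u}
u=\gamma\nabla f+P\nabla r=\nabla r+\zeta\nabla f,\qquad
\zeta=\gamma-\frac{\la\nabla f,\nabla r\ra}{\|\nabla f\|^2},
\end{equation}
where $P$ is the orthogonal projection onto $(\nabla f)^\perp$. We consider the \emph{iteration} and the \emph{flow}
\[
\theta_{t+1}=\theta_t-\eta_t\,u(\theta_t),\qquad\qquad \dot\theta(s)=-u(\theta(s)).
\]
A \emph{run} is either a trajectory of the flow or the piecewise linear curve that passes through $\theta_t$ at time $s_t=\sum_{j<t}\eta_j$. Along the flow, $\dot f=-\gamma\|\nabla f\|^2$. Full-batch Bloop uses the direction $u/\gamma$, and DBGD replaces $\zeta$ by $\max\{\zeta,0\}$.

The \emph{\L ojasiewicz exponent} of a nonconstant analytic $f$ at a minimizer is the least $\alpha$ such that $\|\nabla f\|\ge c\,(f-\min f)^\alpha$ nearby, for some $c>0$. The PL inequality is the case $\alpha=1/2$.

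\subsection{Following a Vector Field}
Let $V$ be a vector field on $\R^n$, and let $B_R$ be the closed ball of radius $R$ about the origin. An \emph{orbit} is a solution $X:[0,\infty)\to\R^n$ of $\dot X=V(X)$. We view $\R^n$ as the last $n$ coordinates of $\R^d$. A run \emph{$\epsilon$-follows} $X$ if there is an increasing bijection $\sigma$ of $[0,\infty)$ such that
\[
\sup_{s\ge0}\|\theta(s)-(0,X(\sigma(s)))\|\le\epsilon
\qquad\text{and}\qquad
\lim_{s\to\infty}\|\theta(s)-(0,X(\sigma(s)))\|=0 .
\]
The limit set of the run is then $\{0\}\times\omega(X)$, where $\omega(X)$ is the limit set of $X$. The increments $\theta_{t+1}-\theta_t$ tend to zero in all our results, so this is also the set of limit points of the iterates.

\begin{example}\label{ex:hopf}
Let $V(x)=(1-\|x\|^2)x+(-x_2,x_1)$ on $\R^2$. This field points inward on the boundary of $B_2$, and every nonzero orbit has the unit circle as its limit set. A run that follows such an orbit is bounded and does not converge.
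\end{example}

\section{\blr: Construction and Analysis}
Let $V$ be polynomial. We use $d=3n+8$ real parameters, written as
\[
\theta=(w,q),\qquad w\in\R^2,\qquad q=(z,v,p,y,x)\in\R\times\R\times\C\times\C^{n+1}\times\R^n,
\]
where $\C^k$ carries its real Euclidean inner product. For a constant $a>0$ chosen in Appendix~\ref{app:pre}, put
\begin{gather*}
\xi_1+i\xi_2=(1-iz)p,\qquad b=3z^8-\xi_2^2,\qquad \rho=z^{950}\,v\,\xi_1\xi_2,\\
Z(x)=\big(x_1+iaV_1(x),\ \dots,\ x_n+iaV_n(x),\ 1-ia\la x,V(x)\ra\big),\\
g(q)=\big(|p|^2-z^2,\ \ v^2-bv-z^{28},\ \ y-pZ(x)\big).
\end{gather*}
The losses are
\begin{equation}\label{eq:loss}
f=\frac{w_1^4}{4}+\frac{w_2^2}{2},\qquad
r=\frac12\|g\|^2-z^{20}w_1-v\,w_2+\frac{z^{1020}}{51}\,(1+\rho+\rho^2)+f^2 .
\end{equation}
The large exponents separate time scales and have not been optimized. Informally, the term $\|g\|^2$ holds the run near $g=0$, where $p=ze^{i\varphi}$, and three mechanisms act there.

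\smallskip
\noindent$\bullet$ \emph{A clock.} The variable $z$ is tied to the level of $f$. The projection aligns $\nabla f$ with $(z^{20},v)$, so $v$ determines $\|\nabla f\|$ on a level set and hence the rate at which $z$ decreases. The variable $v$ is comparatively large only when $\varphi$ lies in one of two narrow windows.

\smallskip
\noindent$\bullet$ \emph{A ratchet.} As a function of $\varphi$, the term $\rho$ decreases everywhere except on a steep rise inside each window. The angle slides down into a window, and there the clock accelerates. Since the position of the rise depends on $z$, the rise passes under the angle before the angle can react. The slide then resumes, so $\varphi$ rotates forever.

\smallskip
\noindent$\bullet$ \emph{A gear.} Through the relation $y=pZ(x)$, each rotation moves $x$ a little in the direction $V(x)$.

\subsection{Convergence Analysis}
\begin{theorem}[\textbf{Universality}]\label{thm:main}
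Let $V$ be a polynomial vector field on $\R^n$ and let $R>0$. There is $a>0$ such that the polynomial $r$ in~\eqref{eq:loss} is bounded below, the solution set of~\eqref{eq:bi} is $\{0\}\times\R^n$, and the following hold for all $\gamma>0$ and $\epsilon>0$.
\begin{enumerate}[(a)]
\item Every orbit contained in $B_R$ is $\epsilon$-followed by a trajectory of the flow.
\item Suppose $\la V(x),x\ra<0$ whenever $\|x\|=R$, and let $\|\bar x\|\le R-\epsilon$. There is a nonempty open set of initial points from each of which the flow $\epsilon$-follows an orbit $X$ in $B_R$ with $\|X(0)-\bar x\|\le\epsilon$.
\item There is $\eta_*>0$ such that (a) and (b) hold for the iteration with any steps satisfying $0<\eta_t\le\eta_*(t+1)^{-5/6}$ and $\sum_t\eta_t=\infty$.
\end{enumerate}
Along these runs $f$ decreases strictly, $\la\nabla f,\nabla r\ra<0$, $\nabla f\to0$ and $u\to0$.
\end{theorem}

\begin{corollary}[\textbf{Constant Steps}]\label{cor:const}
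With $f,r$ as in Theorem~\ref{thm:main}, define the nonnegative polynomials
\[
\bar f=f^3,\qquad \bar r=f^2\,(r-\inf r)+\tfrac12(1-f)^2 .
\]
For all $\gamma,\eta,\epsilon>0$, parts (a) and (b) and the last sentence of Theorem~\ref{thm:main} hold for the iteration on $(\bar f,\bar r)$ with constant step $\eta$. Every limit point of these runs solves~\eqref{eq:bi} for $(\bar f,\bar r)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. Applied to Example~\ref{ex:hopf}, they give polynomial losses on $\R^{14}$ and an open set of initializations from which the limit set of \blr\ is a circle. Part (a) applies equally to any bounded orbit of a chaotic polynomial system.

\begin{remark}
Since $\la\nabla f,\nabla r\ra<0$, we have $\zeta>\gamma$, so the clipping in DBGD is never active. The runs also satisfy $\|\nabla f\|^2=o(f)$ as $f\to0$. For small $\epsilon$ they are therefore unchanged by the original barrier $\min\{\alpha(f-\min f),\gamma\|\nabla f\|^2\}$ of~\cite{gong}. Both stationarity residuals of~\cite{blur,cao} tend to zero along them.
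\end{remark}

The construction needs a degenerate minimum of $f$, which the next assumption excludes.

\begin{assumption}[\textbf{PL Forget Loss}]\label{asm}
The functions $f$ and $r$ are real analytic, $f$ attains its minimum $f^*$, and $\theta(s)$, $s\ge0$, is a bounded trajectory of the flow. For some $\mu>0$, the inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ holds on a neighborhood of the closure of the trajectory.
\end{assumption}

\begin{theorem}\label{thm:pl}
Under Assumption~\ref{asm}, $\theta(s)$ converges to a point $\theta^*\in\Theta$. Near $\theta^*$ the set $\Theta$ is a manifold, and $\nabla r(\theta^*)$ is normal to it.
\end{theorem}

Appendix~\ref{app:pl} contains the proof.

\begin{remark}
No exponent lies between the two theorems. By the analytic splitting lemma, near a minimizer there are coordinates in which $f-f^*=\|\theta'\|^2+f_0(\theta'')$, where $f_0\ge0$ has zero Hessian at the origin. If $f_0\equiv0$, then PL holds. Otherwise $f_0$ vanishes to an even order $k\ge4$, and a generic ray in $\theta''$ shows that the exponent is at least $1-1/k\ge3/4$. The forget loss in~\eqref{eq:loss} has exponent exactly $3/4$.
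\end{remark}

\section{Conclusion}
For analytic losses, a fixed weight always makes a bounded gradient trajectory converge. The prioritized flow keeps this property for PL forget losses, and at the next possible exponent it can reproduce any bounded orbit of any polynomial system. A general theorem on which model \blr\ selects must therefore assume more than analyticity and convexity of the forget loss. Our retain losses are engineered and have high degree, our open sets are small, and our gradients are exact. We do not claim that this behavior is typical in language model training.

\appendix
\section{The Preliminaries}\label{app:pre}
Multiply $V$ by a smooth cutoff that equals $1$ on $B_{R+2}$ and vanishes outside $B_{R+3}$. We continue to call the result $V$ and use it in~\eqref{eq:loss}. The cutoff is removed in Appendix~\ref{app:main}. Let $\ell\ge1$ be a Lipschitz constant of this field, and set
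\[
a=\frac1{7\ell}.
\]
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $V,R,\gamma$.

The manifold $\Sigma=\{q: g(q)=0,\ z>0,\ v>0\}$ is parametrized by
\[
\chi(z,\varphi,x)=\big(z,\ v,\ ze^{i\varphi},\ ze^{i\varphi}Z(x),\ x\big),\qquad
v=\tfrac12\Big(b+\sqrt{b^2+4z^{28}}\Big).
\]
On $\Sigma$ we write
\[
\psi=\varphi-\arctan z,\qquad h=\sin^2\psi,\qquad \kappa=\sqrt{1+z^2},\qquad \delta=z^3/\kappa,
\]
so that $\xi_1+i\xi_2=z\kappa e^{i\psi}$ and $b=z^2\kappa^2(3\delta^2-h)$. Let $S(q)=z^{1970}v\xi_1\xi_2/51$ be the part of $r$ that is linear in $\rho$. Let $J$ be the Jacobian of $q\mapsto(g(q),z)$, and put $J^+=J^\top(JJ^\top)^{-1}$ and $\Pi=I-J^+J$.

\begin{lemma}\label{lm:geo}
For sufficiently small $z>0$ and $\|x\|\le R+5$, the following hold at $\chi(z,\varphi,x)$.
\begin{enumerate}[(a)]
\item On the ball of radius $z^{100}$ about this point, $J$ has full row rank and least singular value at least $cz^{15}$. On this ball $J^+=O(z^{-15})$, and the first derivatives of $J^+$ and $\Pi$ are $O(z^{-60})$.
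\item $D\chi$ is bounded. With $N=1+\|Z(x)\|^2$,
\begin{gather*}
\la\chi_\varphi,\chi_\varphi\ra=z^2N+O(z^4),\qquad
\la\chi_\varphi,\chi_z\ra=O(z^3),\qquad
\la\chi_\varphi,\chi_{x_k}\ra=-2az^2V_k(x),\\
\la\chi_z,\chi_{x_k}\ra=O(z),\qquad
(D_x\chi)^\top D_x\chi=I+O(z^2).
\end{gather*}
\item We have $cz^{26}\le v\le4z^8$. Moreover $v\ge z^8$ if $h\le2\delta^2$, and $v\le z^{20}$ if $h\ge4\delta^2$.
\item Let $F=-z^{-2}\,\partial_\varphi(S\circ\chi)$. Then $F=O(z^{1978})$ if $h\le2\delta^2$, and $F\ge cz^{1996}$ if $h\ge2\delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Jacobian of $(z,g_1,g_2,g_3)$ with respect to $(z,|p|,v,y)$ is block triangular. Its diagonal blocks are $1$, $2z$, $2v-b$ and $I$, and $2v-b\ge2z^{14}$. Its entries are bounded and its determinant is at least $4z^{15}$, so its least singular value is at least $cz^{15}$. The same bound holds for $J$, and it extends to the ball because $J$ is Lipschitz. Hence $(JJ^\top)^{-1}=O(z^{-30})$ and its derivative is $O(z^{-60})$, which gives the remaining bounds.

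(b) The function $v$ is Lipschitz in $(b,z^{14})$, so $v_\varphi=O(z^2)$ and $v_z=O(z)$. We have
\begin{gather*}
\chi_z=(1,v_z,e^{i\varphi},e^{i\varphi}Z,0),\qquad
\chi_\varphi=(0,v_\varphi,ize^{i\varphi},ize^{i\varphi}Z,0),\\
\chi_{x_k}=(0,0,0,ze^{i\varphi}\partial_kZ,e_k).
\end{gather*}
All claims follow from these formulas, from $\la iZ,Z\ra=0$, and from
\[
\la iZ,\partial_kZ\ra=a\sum_jx_j\,\partial_kV_j-aV_k-a\,\partial_k\la x,V\ra=-2aV_k .
\]

(c) We have $b\le v\le\max\{b,0\}+z^{14}$, $v(v-b)=z^{28}$ and $-2z^2\le b\le3z^8$. Also $b\ge z^8$ if $h\le2\delta^2$, and $b\le-z^8$ if $h\ge4\delta^2$. These relations give the four bounds.

(d) Differentiating $v^2-bv=z^{28}$ gives $v_\varphi=vb_\varphi/\sqrt{b^2+4z^{28}}$. Since $\xi_1\xi_2=z^2\kappa^2\sin\psi\cos\psi$, we obtain
\[
F=\frac{\kappa^2z^{1970}v}{51}\left[\frac{2h(1-h)}{H}-(1-2h)\right],\qquad
H=\sqrt{(h-3\delta^2)^2+4z^{12}\delta^4}.
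\]
If $h\le2\delta^2$, then $H\ge\delta^2$ and the bracket has absolute value at most $5$. If $h\ge2\delta^2$, then $H\le h$ and the bracket is at least $1$. Now apply (c).
\end{proof}

We measure the level of the forget loss by $\tau=(4f)^{1/4000}$. Define
\[
m=\frac{w_2}{w_1^3},\qquad m^*=\frac{v}{z^{20}},\qquad
\Psi(z,\tau)=\int_\tau^z20\beta^{19}\big(\beta^{1000}-\tau^{1000}\big)\,d\beta,\qquad
W=\tfrac12\|g\|^2+\Psi .
\]
Let $\N$ be the open set of all $\theta$ with
\begin{gather*}
0<\tau<\tau_*,\qquad w_1>0,\qquad v>0,\qquad \tau/2<z<2\tau,\qquad \|x\|<R+4,\\
W<\tau^{2800},\qquad |m-m^*|<1 .
\end{gather*}
Here $\tau_*$ is chosen small enough for the finitely many estimates below, whose constants do not depend on it. An \emph{approximate trajectory} is a locally Lipschitz curve with
\begin{equation}\label{eq:approx}
\|\dot\theta+u(\theta)\|\le f(\theta)\qquad\text{almost everywhere.}
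\end{equation}
This notion will cover both the flow and the iteration. Statements about derivatives along such curves are meant almost everywhere.

\begin{lemma}\label{lm:red}
As long as an approximate trajectory lies in $\N$, the following hold.
\begin{enumerate}[(a)]
\item $-\dot\tau\asymp\tau^{2001}(1+\tau^{-40}v^2)$. In particular, $c\tau^{2001}\le-\dot\tau\le C\tau^{1977}$.
\item The curve can leave $\N$ only by reaching $\|x\|=R+4$.
\item There are smooth functions $\varphi$ (modulo $2\pi$) and $\hat x$ of $\theta\in\N$ such that the point $\hat q=\chi(\tau,\varphi,\hat x)$ satisfies $\|\hat q-q\|=O(\tau^{875})$ and
\begin{equation}\label{eq:red}
\Big\la\frac{d\hat q}{ds},T\Big\ra=-\la\nabla S(\hat q),T\ra+O(\tau^{2200})
\qquad\text{for }T\in\{\chi_\varphi,\chi_{x_1},\dots,\chi_{x_n}\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first record some estimates on $\N$. Since $\tau/2<z<2\tau$,
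\begin{equation}\label{eq:psi}
\Psi\asymp\tau^{1018}(z-\tau)^2,\qquad
|\Psi_z|\asymp\tau^{1018}|z-\tau|,\qquad
\Psi_\tau=O(|\Psi_z|).
\end{equation}
Therefore $z-\tau=O(\tau^{891})$ and $g=O(\tau^{1400})$. Solving the three components of $g$ for $|p|$, for the positive root $v$, and for $y$ shows that
\[
q=\chi(\tau,\arg p,x)+O(\tau^{891}).
\]
So Lemma~\ref{lm:geo}(a) applies at $q$, and $c\tau^{26}\le v\le5\tau^8$. It follows that $m^*$ and $m$ are $O(\tau^{-12})$. From $\tau^{4000}=w_1^4(1+2m^2w_1^2)$ we get
\begin{equation}\label{eq:w}
w_1=\tau^{1000}+O(\tau^{2976}),\qquad w_2=O(\tau^{2988}),\qquad
\|\nabla f\|^2\asymp\tau^{6000}(1+m^2).
\end{equation}
The projection $P$ acts only on the $w$-coordinates, so the $q$-component of $u$ is $\nabla_qr$. The term $z^{1020}\rho^2$ has gradient $O(\tau^{2900})$. Together with~\eqref{eq:approx} and~\eqref{eq:w}, this gives
\begin{equation}\label{eq:q}
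\dot q=-\nabla_qW-\nabla S+O(\tau^{2900}),\qquad
\nabla_qW=J^\top(g,\Psi_z),\qquad \nabla S=O(\tau^{1970}).
\end{equation}
In particular, $\dot q=O(\tau^{1400})$.

\medskip
(a) By~\eqref{eq:approx}, $\dot f=-\gamma\|\nabla f\|^2+O(f\|\nabla f\|)$, and $f=o(\|\nabla f\|)$ by~\eqref{eq:w}. The claim follows from $\dot f=1000\,\tau^{3999}\dot\tau$ and $1+m^2\asymp1+(m^*)^2$.

\medskip
(b) By (a), $\tau$ decreases and cannot vanish in finite time. The conditions on $w_1$, $v$ and $z$ hold with a margin by the estimates above. It remains to treat the conditions on $W$ and $m$.

Suppose $W\ge\tau^{2800}/2$. By Lemma~\ref{lm:geo}(a) and~\eqref{eq:psi},
\[
\|\nabla_qW\|\ge c\tau^{15}\big(\|g\|+|\Psi_z|\big)\ge c\tau^{524}\sqrt W\ge c\tau^{1924}.
\]
The first inequality also gives $|\Psi_\tau\dot\tau|\le C\tau^{1962}\|\nabla_qW\|$. Hence, by~\eqref{eq:q},
\[
\dot W\le-\|\nabla_qW\|^2+C\tau^{1962}\|\nabla_qW\|\le-c\tau^{3848}.
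\]
The derivative of $\tau^{2800}$ is only $O(\tau^{4776})$. Thus $W-\tau^{2800}$ is decreasing in this range and cannot reach zero.

Next, $\nabla f=w_1^3(1,m)$ and $\nabla_wr=-z^{20}(1,m^*)+2f\nabla f$, so
\[
\dot w=-\gamma\nabla f+\frac{z^{20}(m^*-m)}{1+m^2}\,(-m,1)+O(f).
\]
Using $\dot m=\dot w_2/w_1^3-3m\dot w_1/w_1$, we find
\[
\dot m=\frac{z^{20}}{1+m^2}\Big(\frac1{w_1^3}+\frac{3m^2}{w_1}\Big)(m^*-m)+O(\tau^{-12}).
\]
The coefficient of $m^*-m$ is at least $c\tau^{-2956}$, while $\dot m^*=O(\tau^{-21}\|\dot q\|)=O(1)$. So $|m-m^*|$ decreases whenever it is at least $1/2$, and it cannot reach $1$.

\medskip
(c) We remove the fast motion normal to the constraints by setting
\[
\tilde q=q-J^+(q)\,\big(g(q),\,z-\tau\big)=q+O(\tau^{876}).
\]
Let $G(\cdot)=-\Pi\nabla S+\dot\tau\,J^+(0,1)$, where $\dot\tau$ is regarded as a parameter. Since $\Pi\nabla_qW=0$, differentiation and~\eqref{eq:q} give
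\[
\frac{d\tilde q}{ds}=\Pi\dot q+\dot\tau J^+(0,1)-\frac{dJ^+}{ds}\,(g,z-\tau)=G(q)+O(\tau^{2231}).
\]
Here the last term was bounded by $C\tau^{-60}\tau^{1400}\tau^{891}$.

Let $\varphi$ be the argument of the $p$-component of $\tilde q$, and let $\hat x$ be its $x$-component. The map $\tilde q\mapsto(\varphi,\hat x)$ has first derivative $O(\tau^{-1})$ and second derivative $O(\tau^{-2})$. Hence $q$, $\tilde q$ and $\hat q$ are within $O(\tau^{875})$ of each other. Near these points, Lemma~\ref{lm:geo}(a) shows that $G=O(\tau^{1962})$ and $DG=O(\tau^{1900})$.

The vector $G(\hat q)$ is tangent to $\Sigma$ and has $z$-component $\dot\tau$, because $JG=(0,\dot\tau)$. By the preceding bounds, its $\varphi$- and $x$-components differ from $\dot\varphi$ and $d\hat x/ds$ by $O(\tau^{2230})$. Since $D\chi$ is bounded, $d\hat q/ds=G(\hat q)+O(\tau^{2230})$. Each $T$ in~\eqref{eq:red} lies in $\ker J(\hat q)$, so $\la G(\hat q),T\ra=-\la\nabla S(\hat q),T\ra$.
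\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In Steps 1 and 2 we consider an approximate trajectory that starts in $\N$ with $\|x\|\le R+1$, up to its first exit from $\N$. The quantities $\psi,h,\delta,N,F$ are evaluated at $\hat q$, whose $z$-coordinate is $\tau$. The angles are lifted continuously to $\R$.

\medskip
\noindent{\bf Step 1: The ratchet.}
Insert Lemma~\ref{lm:geo}(b) into~\eqref{eq:red}. The error in~\eqref{eq:red} is $O(\tau^3|\dot\tau|)$ by Lemma~\ref{lm:red}(a). The equations for $T=\chi_{x_k}$ give
\begin{equation}\label{eq:x}
\frac{d\hat x}{ds}=2a\tau^2V(\hat x)\,\dot\varphi+O\big(\tau^4|\dot\varphi|+\tau|\dot\tau|\big).
\end{equation}
Substituting this into the equation for $T=\chi_\varphi$ and dividing by $\tau^2$ gives
\[
\big(N+O(\tau^2)\big)\dot\varphi=F+O(\tau|\dot\tau|).
\]
Also $\dot\psi=\dot\varphi+|\dot\tau|/(1+\tau^2)$. Lemma~\ref{lm:geo}(c,d) and Lemma~\ref{lm:red}(a) now yield the following.
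\begin{itemize}
\item If $h\le2\delta^2$, then $|\dot\tau|\asymp\tau^{1977}$ and $F=O(\tau|\dot\tau|)$. Hence $\dot\psi=(1+O(\tau))|\dot\tau|$.
\item If $h\ge2\delta^2$, then $F>0$. Hence $\dot\psi\ge(1-C\tau)|\dot\tau|$.
\item If $h\ge4\delta^2$, then $|\dot\tau|\asymp\tau^{2001}$ and $F\ge c\tau^{1996}$. Hence $\dot\psi\ge c\tau^{-5}|\dot\tau|$.
\end{itemize}
Thus $\psi$ is strictly increasing. The positive quantity $-d\tau/d\psi$ is at most $2$ everywhere, at least $1/2$ where $h\le2\delta^2$, and $O(\tau^5)$ where $h\ge4\delta^2$.

Call a time interval on which $\psi$ increases by $\pi$ a \emph{half-turn}, and let $\tau_1$ be the initial value of $\tau$ on it. The angles with $|\sin\psi|\le2\tau_1^3$ have measure at most $5\tau_1^3$, and $h\ge4\delta^2$ at all other angles. So $\tau$ drops by at most $11\tau_1^3$ during the half-turn. It follows that $h\le2\delta^2$ whenever $|\sin\psi|\le\tau_1^3$. These angles have measure at least $2\tau_1^3$, so $\tau$ drops by at least $\tau_1^3$. Define
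\[
\sigma(s)=2a\int_0^s\tau^2\,\dot\psi .
\]
Over a half-turn, $\log(1/\tau)$ increases by an amount in $[\tau_1^2,12\tau_1^2]$, and $\sigma$ increases by an amount in $[6a\tau_1^2,7a\tau_1^2]$. The upper bounds also hold for an incomplete half-turn. Summing, and recalling that $7a\ell=1$, we obtain for $s\le s'$
\begin{equation}\label{eq:clock}
\tfrac12\,e^{-14\ell(\sigma(s')-\sigma(s))}\ \le\ \frac{\tau(s')}{\tau(s)}\ \le\ 2\,e^{-\ell(\sigma(s')-\sigma(s))}.
\end{equation}

\medskip
\noindent{\bf Step 2: The limiting orbit.}
Since $\dot\varphi=\dot\psi+O(|\dot\tau|)$, equation~\eqref{eq:x} becomes
\[
\frac{d\hat x}{ds}=V(\hat x)\,\dot\sigma+E,\qquad \|E\|\le C\tau\big(\tau\dot\sigma+|\dot\tau|\big).
\]
Let $\Phi_\sigma$ be the flow of $V$, so that $\|D\Phi_\sigma\|\le e^{\ell|\sigma|}$. For $s\le s'$ put $Y_s(s')=\Phi_{\sigma(s)-\sigma(s')}(\hat x(s'))$. The identity $D\Phi_\sigma\,V=V\circ\Phi_\sigma$ shows that the derivative of $Y_s$ is $D\Phi_{\sigma(s)-\sigma(s')}E(s')$. By~\eqref{eq:clock}, its norm is at most $C\tau(s)\,(\tau\dot\sigma+|\dot\tau|)(s')$. Again by~\eqref{eq:clock}, the integral of $\tau\dot\sigma+|\dot\tau|$ from $s'$ onward is at most $3\tau(s')$. Therefore
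\begin{equation}\label{eq:cauchy}
\|Y_s(s'')-Y_s(s')\|\le C\,\tau(s)\,\tau(s')\qquad\text{for }s\le s'\le s''.
\end{equation}
In particular $Y_0(s)\in B_{R+2}$. The ball $B_{R+3}$ is invariant under $\Phi$, so $\hat x(s)\in B_{R+3}$. By Lemma~\ref{lm:red}(b), the curve never leaves $\N$. Trajectories of the flow therefore exist for all $s\ge0$.

Suppose the curve is defined on $[0,\infty)$. Lemma~\ref{lm:red}(a) gives $\tau(s)\le Cs^{-1/2000}$, and then~\eqref{eq:clock} gives $\sigma(s)\to\infty$. By~\eqref{eq:cauchy}, the limit $X_0=\lim_{s\to\infty}Y_0(s)$ exists, and the convergence is uniform over all curves under consideration. Put $X(\sigma)=\Phi_\sigma(X_0)$. Since $Y_s(s')=\Phi_{\sigma(s)}(Y_0(s'))$, another use of~\eqref{eq:cauchy} gives $\|\hat x(s)-X(\sigma(s))\|\le C\tau(s)^2$. The coordinates $w,z,v,p,y$ are $O(\tau)$, so
\begin{equation}\label{eq:follow}
\|\theta(s)-(0,X(\sigma(s)))\|\le C\tau(s).
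\end{equation}

\medskip
\noindent{\bf Step 3: Parts (a) and (b).}
We may assume $\epsilon\le1$. Fix $\tau_0<\tau_*/2$ so small that $4C\tau_0\le\epsilon$, with $C$ from~\eqref{eq:follow}. For $x_0\in B_{R+1}$, define an initial point $\theta[x_0]$ by $q=\chi(\tau_0,0,x_0)$ and by the conditions $\tau=\tau_0$, $w_1>0$, $m=m^*$. These conditions determine $w$ independently of $x_0$. At this point $W=0$, so $\theta[x_0]\in\N$. Let $X_0(x_0)$ be the limit from Step 2. By~\eqref{eq:follow}, $\|X_0(x_0)-x_0\|\le1$.

The trajectory depends continuously on $x_0$, uniformly on bounded time intervals. The same is true of $\sigma=2a\int\tau^2\,d\psi$, because $\psi$ is monotone. So $Y_0(s)$ is continuous in $x_0$, and so is its uniform limit $X_0(x_0)$.

Let $X$ be an orbit in $B_R$. The continuous map $x_0\mapsto X(0)+x_0-X_0(x_0)$ sends the closed unit ball about $X(0)$ into itself. By Brouwer's theorem it has a fixed point, at which $X_0(x_0)=X(0)$. The trajectory from $\theta[x_0]$ then $\epsilon$-follows $X$. This proves (a).

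For (b), take the set of all $\theta\in\N$ with $\tau_0/2<\tau<2\tau_0$ and $\|x-\bar x\|<\epsilon/2$. It is open and contains $\theta[\bar x]$. By~\eqref{eq:follow}, each trajectory from this set $\epsilon$-follows an orbit with $\|X(0)-\bar x\|\le\epsilon$. That orbit starts in $B_R$ and stays there, because $V$ points inward.

In both cases the trajectory stays in $\|x\|\le R+1$. The cutoff has no effect on a neighborhood of this region, so it is a trajectory for the polynomial $r$.

\medskip
\noindent{\bf Step 4: The iteration.}
Fix $\bar\eta>0$, and let $\tau_*$ depend on $\bar\eta$ as well. Suppose that $\theta_t\in\N$ and
\begin{equation}\label{eq:step}
\eta_t\le\bar\eta\,f(\theta_t)^2 .
\end{equation}
The segment from $\theta_t$ to $\theta_{t+1}$ has length $O(\bar\eta\tau^{8000})$. By~\eqref{eq:w}, $\|\nabla f\|\ge c\tau^{3000}$ on it, so $Du=O(\tau^{-3000})$ there. Along the segment we thus have
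\[
\|u(\theta(s))-u(\theta_t)\|=O(\bar\eta\tau^{5000})\le f(\theta(s)).
\]
By induction and Step 2, the run is an approximate trajectory in $\N$ for as long as~\eqref{eq:step} holds. If $\tau(0)\ge\tau_0/2$, integrating $-\dot\tau\le C\tau^{1977}$ gives
\begin{equation}\label{eq:lower}
f(\theta(s))^2\ge c_0(1+s)^{-5},
\end{equation}
where $c_0>0$ depends also on $\tau_0$.

For (c), take $\bar\eta=1$ and $\eta_*=\min\{1,7^{-5}c_0\}$. Then $1+s_t\le7(t+1)^{1/6}$, so~\eqref{eq:lower} implies~\eqref{eq:step} at each successive step. The run is defined on $[0,\infty)$ because $\sum_t\eta_t=\infty$, and it depends continuously on its initial point. Step 3 therefore applies without change.

\medskip
\noindent{\bf Step 5: The remaining claims.}
The loss $f$ decreases strictly by Lemma~\ref{lm:red}(a). On $\N$ we have $1+mm^*\ge1+(m^*)^2-m^*\ge3/4$. By~\eqref{eq:w}, this gives
\[
\la\nabla f,\nabla r\ra=-z^{20}w_1^3(1+mm^*)+2f\|\nabla f\|^2<0 .
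\]
Both $\nabla f$ and $\nabla r$ vanish on $\{0\}\times\R^n$, so they tend to zero along the runs, and so does $u$.

On $\Theta=\{w=0\}$ we have $r\ge\frac12\|g\|^2+\frac1{68}z^{1020}$. So $r\ge0$ on $\Theta$, with equality exactly when $z=0$ and $g=0$, that is, when $z,v,p,y$ all vanish. The solution set of~\eqref{eq:bi} is therefore $\{0\}\times\R^n$.

Finally, $f^2\ge c\|w\|^4-C$, so the terms of $r$ that involve $w$ sum to at least $-C(1+|z|^{80/3}+|v|^{4/3})$. Moreover,
\[
|v|\le|b|+|g_2|^{1/2}+z^{14},\qquad |b|\le3z^8+(1+z^2)(z^2+|g_1|).
\]
By Young's inequality, the negative terms are absorbed by $\frac12\|g\|^2+\frac1{68}z^{1020}$ up to a constant. Hence $r$ is bounded below. \qed

\begin{proof}[Proof of Corollary~\ref{cor:const}]
The losses $f$ and $\bar f$ define the same projection $P$, and $P\nabla\bar r=f^2P\nabla r$. The direction for $(\bar f,\bar r)$ is therefore $f^2(3\gamma\nabla f+P\nabla r)$. So the iteration with constant step $\eta$ is exactly the iteration on $(f,r)$ with parameter $3\gamma$ and steps $\eta_t=\eta f(\theta_t)^2$.

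Condition~\eqref{eq:step} holds with $\bar\eta=\eta$. If $\sum_t\eta_t$ were finite, then~\eqref{eq:lower} would bound $\eta_t$ away from zero, which is a contradiction. The run is thus defined on $[0,\infty)$, and it depends continuously on its initial point. Step 3 gives (a) and (b), and the notion of following is unaffected by the change of time.

The loss $\bar f$ decreases strictly, and its gradient and the direction tend to zero. For small $\tau$,
\[
\la\nabla f,\nabla\bar r\ra=f^2\la\nabla f,\nabla r\ra+\big(2f(r-\inf r)-1+f\big)\|\nabla f\|^2<0 .
\]
Finally, $\bar r$ is constant on $\Theta$, so every limit point is a solution.
\end{proof}

\section{Proof of Theorem~\ref{thm:pl}}\label{app:pl}
We use two known facts.
\begin{enumerate}[(i)]
\item If a $C^2$ function satisfies PL near a minimizer, then its minimizers locally form a manifold whose tangent spaces are the kernels of the Hessian~\cite{rb}. For analytic $f$ this manifold is analytic, by the implicit function theorem.
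\item Suppose an analytic function on an analytic Riemannian manifold equals $r_\infty$ on a compact set. Then there are $\alpha\in[1/2,1)$ and $C$ such that $|r-r_\infty|^\alpha\le C\|\operatorname{grad}r\|$ near that set. This is \L ojasiewicz's inequality~\cite{loj} combined with a finite cover.
\end{enumerate}
In this appendix, constants may depend on $f,r,\gamma$ and the trajectory.

Since $\dot f=-\gamma\|\nabla f\|^2$, we have $f-f^*\le Ce^{-2\gamma\mu s}$. The limit set $\Omega$ of the trajectory is therefore a compact subset of $\Theta$. By (i), the nearest-point projection $\pi$ onto $\Theta$ is smooth near $\Omega$. For large $s$, put $\vartheta=\pi(\theta)$ and $\Delta=\|\theta-\vartheta\|$, and let $Q$ be the orthogonal projection onto $T_\vartheta\Theta$. Taylor expansion at $\vartheta$ gives
\[
f-f^*\ge c\Delta^2,\qquad \|\nabla f(\theta)\|\ge c\Delta,\qquad
\|Q\nabla f(\theta)\|\le C\Delta^2,\qquad D\pi(\theta)=Q+O(\Delta).
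\]
The vector $\zeta\nabla f$ is bounded by~\eqref{eq:u}. The second and third estimates then give $Q(\zeta\nabla f)=O(\Delta)$; a similar observation underlies~\cite[Proposition~1]{bloop}. Writing $\Gamma=Q\nabla r(\vartheta)$, we obtain
\[
\|\dot\vartheta+\Gamma\|\le e(s):=Ce^{-\gamma\mu s}.
\]

We finish with the standard argument for perturbed gradient flows~\cite{ht}. The bounded function $\mathcal E=r(\vartheta)+e(s)^2/(\gamma\mu)$ satisfies
\[
\dot{\mathcal E}\le-\|\Gamma\|^2+\|\Gamma\|e-2e^2\le-\tfrac14\big(\|\Gamma\|+e\big)^2 .
\]
So $\mathcal E$ decreases strictly to a limit $r_\infty$, and $r=r_\infty$ on $\Omega$. By (ii) and $2\alpha\ge1$, we have $(\mathcal E-r_\infty)^\alpha\le C(\|\Gamma\|+e)$ for large $s$. Hence
\[
-\frac{d}{ds}(\mathcal E-r_\infty)^{1-\alpha}\ge c\big(\|\Gamma\|+e\big)\ge c\|\dot\vartheta\| .
\]
Thus $\vartheta$ has finite length and converges to some $\theta^*\in\Theta$. Since $\Delta\to0$, the trajectory converges to $\theta^*$ as well. The function $\|\Gamma\|$ is integrable and converges, so its limit is zero. This says that $\nabla r(\theta^*)$ is normal to $\Theta$. \qed

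\end{document}
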